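# Entropic Central Limit Theorem for Independent Sums: a Criterion and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be the partial sums of independent real random variables, with finite variances $B_n^2=\operatorname{Var}S_n\to\infty$. Assume that some $S_n$ has finite entropy, and that the symmetrized summands satisfy Lindeberg's condition at the level $\kappa B_n/\sqrt{\ln\ln B_n}$, where
$$\kappa<\kappa_*:=2\Big(\int_0^{2\pi}\frac{1-\cos u}{u}\,du\Big)^{1/2}\approx 3.1226 .$$
We prove that the relative entropy of $S_n$ from the normal law converges, and we identify the limit as a relative entropy on a compact group. The limit is zero if and only if the characteristic functions of $S_n$ tend to zero at every nonzero point. For each $\kappa\ge\kappa_*$, both the convergence and the criterion can fail.

## 1 Introduction

**Definition 1.1.** Let $X$ be a real random variable with variance $0<\sigma^2<\infty$. Its entropy is $h(X)=-\int p\ln p$ if it has a density $p$, and $h(X)=-\infty$ otherwise. Put
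$$D(X)=\tfrac12\ln(2\pi e\sigma^2)-h(X)\in[0,\infty].$$
This is the Kullback–Leibler divergence (KL) of $X$ from the normal law with the same mean and variance.

Throughout, $X_1,X_2,\dots$ are independent, with means zero, finite variances $\sigma_k^2$ and characteristic functions $f_k$. The sum $S_n=X_1+\dots+X_n$ has law $\mu_n$ and variance $B_n^2$. We write $\tilde X_k=X_k-X_k'$, where $X_k'$ is an independent copy of $X_k$. The variable $G$ is standard normal, has density $\phi$, and is independent of everything else.

**Definition 1.2.** For $\kappa>0$ put $b_n=\kappa B_n/\sqrt{\ln\ln B_n}$. The sequence satisfies condition $(L_\kappa)$ if $B_n\to\infty$ and
$$\frac1{B_n^2}\sum_{k\le n}\mathbb E\big[\tilde X_k^2;\ |\tilde X_k|>b_n\big]\to0 .$$

This is Lindeberg's condition with $\varepsilon$ replaced by $\kappa/\sqrt{\ln\ln B_n}$. Note that $\mathbb E[\tilde X^2;|\tilde X|>b]\le8\mathbb E[X^2;|X|>b/2]$. So if $B_n\to\infty$, each of the following gives $(L_\kappa)$ for every $\kappa$:

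- the $\sigma_k$ are bounded and the $X_k^2/\sigma_k^2$ are uniformly integrable, as in the i.i.d. case;
- Lyapunov's ratio of some order $2+\delta$ is $o((\ln\ln B_n)^{-\delta/2})$;
- Kolmogorov's condition $\|X_n\|_\infty=o(B_n/\sqrt{\ln\ln B_n})$ for the law of the iterated logarithm holds.

For i.i.d. summands, Barron [2] proved that $D(S_n)\to0$ exactly when some $S_n$ has finite entropy. The information-theoretic approach began with Linnik [16]. Carlen and Soffer [5] based it on the entropy jump under convolution. Ball, Barthe and Naor [1] and Johnson and Barron [13] made the jump explicit under a Poincaré inequality.

For summands with different laws, the known general theorems give sufficient conditions and require some uniformity of the summands; see Johnson [12]. Bobkov, Chistyakov and Götze [3] bound $D(S_n)$ by a multiple of the fourth Lyapunov ratio when $\sup_kD(X_k)<\infty$. Yao and Liu [21] use local limit theorems for densities of bounded variation.

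Our starting point is the paper of Yao and Yuan [22]. They assume bounded restricted Poincaré constants and compare the entropies of consecutive dyadic blocks. With equal variances, they show in that setting that if $D(S_n)$ converges at all, its limit is zero. This raises two questions about a general independent sequence: does $D(S_n)$ converge, and to what? The closest answer we know is due to Bobkov and Marsiglietti [4]. For one continuous summand followed by symmetric $\pm1$ variables, and under integrability assumptions on $f_1$, they show that $D(S_n)\to0$ exactly when $f_1(\pi j)=0$ for all integers $j\ne0$.

We answer both questions under $(L_\kappa)$ with $\kappa<\kappa_*$. Theorem 4.1 shows that $D(S_n)$ converges in $[0,\infty]$, gives the limit, and yields
$$D(S_n)\to0\iff h(S_n)>-\infty\ \text{for some }n,\ \text{ and }\ \prod_{k=1}^\infty|f_k(t)|=0\ \text{for all }t\ne0 .\tag{1.1}$$
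No regularity is required of the individual summands. Theorem 4.2 shows that $\kappa_*$ is the exact threshold: under $(L_{\kappa_*})$ the right side of (1.1) can hold while $D(S_n)$ oscillates between $0$ and $\infty$. In particular, Lindeberg's condition is not enough. The same threshold governs convergence in total variation (Corollary 4.4). All results are one-dimensional, and no rate is claimed.

The constant arises as follows. Under $(L_\kappa)$, the squared characteristic function of a long sum is at most about $j^{-\kappa_*^2/\kappa^2}$ at frequencies of order $2^{-j}$, and this bound is nearly attained. What matters is whether these numbers are summable in $j$.

Several ideas come from elsewhere. Arithmetic obstructions to local limit theorems were studied by Prokhorov, Rozanov [19] and Gamkrelidze [8]. Dolgopyat [6] describes them by a closed subgroup under tightness assumptions. We use level sets of $\sum(1-|f_k|^2)$ in the manner of Halász [11]. Lemma 5.1 is a classical device going back to Wiener, see [20]. Passing from $L^2$ estimates to entropy is also the route of [4]. Variance at every scale as a source of smoothness is central to the work of Kittle and Kogler [14] on self-similar measures, and our counterexample is modelled on Erdős's singular Bernoulli convolutions [7].

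## 2 Fourier Inequalities for Convolution

Constants $C,c>0$ may change from line to line and never depend on $n$. Write $\hat\mu_n=f_1\cdots f_n$ and
$$A_n(t)=\sum_{k\le n}\big(1-|f_k(t)|^2\big)=\sum_{k\le n}\mathbb E\big(1-\cos t\tilde X_k\big),\qquad A_\infty=\lim_nA_n .$$
The functions $A_n$ are continuous, even and nondecreasing in $n$. They satisfy
$$|\hat\mu_n(t)|^2\le e^{-A_n(t)},\qquad A_n(t)\le t^2B_n^2,\qquad A_n(s-t)\le2A_n(s)+2A_n(t).\tag{2.1}$$
The last inequality follows from $|1-e^{i(s-t)y}|\le|1-e^{isy}|+|1-e^{ity}|$.

**Definition 2.1.** The resonance group of the sequence is $T=\{t\in\mathbb R:A_\infty(t)<\infty\}$.

By (2.1), $T$ is a subgroup of $\mathbb R$, and $\hat\mu_n(t)\to0$ for $t\notin T$.

**Lemma 2.1.** *Under $(L_\kappa)$, we have $B_{n+1}/B_n\to1$, and $S_n/B_n\to G$ in law.*

**Proof.** For $k\le n$ we have $2\sigma_k^2\le b_n^2+o(B_n^2)$, so $\max_{k\le n}\sigma_k/B_n\to0$. This gives the first claim.

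Fix $\varepsilon>0$. For large $n$ and all $k\le n$, the event $|X_k'|\le\varepsilon B_n/2$ has probability at least $1/2$. On this event, $|X_k|>\varepsilon B_n$ implies $|\tilde X_k|\ge|X_k|/2>b_n$. Hence
$$\mathbb E[X_k^2;|X_k|>\varepsilon B_n]\le8\,\mathbb E[\tilde X_k^2;|\tilde X_k|>b_n],$$
and Lindeberg's theorem applies. ∎

The threshold enters through the next proposition.

**Proposition 2.1.** *Assume $(L_\kappa)$ with $\kappa<\kappa_*$. There are $\theta\in(0,1)$, $C$ and $n_0$ such that, for all $n\ge n_0$ and $L\ge1$,*
$$B_n\int_{-L}^Le^{-\theta A_n(t)}\,dt\le CL .\tag{2.2}$$
*Moreover, for every $K>0$ there are $\delta,M>0$ such that, for all $n\ge n_0$,*
$$|t|\le\delta\ \text{ and }\ A_n(t)\le K\quad\Longrightarrow\quad|t|\le M/B_n .\tag{2.3}$$

**Proof.** See Section 5. ∎

It gives a local limit theorem in which the Gaussian density is modulated by the frequencies in $T$.

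**Theorem 2.1.** *Assume $(L_\kappa)$ with $\kappa<\kappa_*$, and fix $r>0$. Let $q_n$ be the density of $(S_n+rG)/B_n$, and put $\Phi_n(t)=\hat\mu_n(t)e^{-r^2t^2/2}$. Then $T$ is countable, and*
$$\sup_{n\ge n_0}\|q_n\|_2<\infty,\qquad\sum_{t\in T}\lim_n|\Phi_n(t)|^2<\infty .\tag{2.4}$$
*For every $\varepsilon>0$ there is a finite $E_0\subset T$ such that every finite $E$ with $E_0\subset E\subset T$ satisfies*
$$\limsup_n\int\Big|q_n(x)-\phi(x)\sum_{t\in E}\Phi_n(t)e^{-itB_nx}\Big|^2dx\le\varepsilon .\tag{2.5}$$

**Proof.** *Step 1: the shape near a point of $T$.* We claim that, for $t\in T$ and $u\in\mathbb R$,
$$\Phi_n(t+u/B_n)-\Phi_n(t)e^{-u^2/2}\to0 .\tag{2.6}$$
Fix $m$, and put $Z=S_n-S_m$ and $\zeta=\mathbb Ee^{itZ}$. Then
$$\mathbb E|e^{itZ}-\zeta|^2=1-|\zeta|^2\le A_\infty(t)-A_m(t)=:\varepsilon_m .$$
By Lemma 2.1, $Z/B_n\to G$ in law. Therefore
$$\hat\mu_n(t+u/B_n)=\hat\mu_m(t+u/B_n)\,\mathbb E\big[e^{itZ}e^{iuZ/B_n}\big]=\hat\mu_m(t)\,\zeta\,e^{-u^2/2}+O(\sqrt{\varepsilon_m})+o(1).$$
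Since $\hat\mu_m(t)\zeta=\hat\mu_n(t)$ and $\varepsilon_m\to0$, (2.6) follows.

*Step 2: the location of the mass.* We have $|\Phi_n(s)|^2\le e^{-A_n(s)-r^2s^2}$. By (2.2), $B_n\int|\Phi_n|^2$ is bounded. By Plancherel's theorem, this is the first part of (2.4).

Put $\mathcal C_n=\{s:|s|\le L,\ A_n(s)\le K\}$. Where $A_n>K$ we have $e^{-A_n}\le e^{-(1-\theta)K}e^{-\theta A_n}$. So (2.2) also shows that, for $K$ and $L$ large enough,
$$B_n\int_{\mathbb R\setminus\mathcal C_n}|\Phi_n|^2\le\varepsilon\qquad(n\ge n_0).\tag{2.7}$$
The compact sets $\mathcal C_n$ decrease to $E_0=\{s:|s|\le L,\ A_\infty(s)\le K\}\subset T$.

Take $\delta$ and $M_0$ from (2.3), applied with $4K$. If $s\in\mathcal C_n$ and $t\in E_0$, then $A_n(s-t)\le4K$ by (2.1). Thus $|s-t|\le\delta$ forces $|s-t|\le M_0/B_n$.

Taking $s\in E_0$ and letting $n\to\infty$, we see that distinct points of $E_0$ are more than $\delta$ apart. So $E_0$ is finite. Since $K$ and $L$ can be arbitrarily large, $T$ is countable. For large $n$, compactness puts $\mathcal C_n$ within distance $\delta$ of $E_0$, and hence
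$$\mathcal C_n\subset E_0+[-M_0/B_n,\,M_0/B_n].\tag{2.8}$$

*Step 3: conclusion.* By Plancherel's theorem, the integral in (2.5) equals
$$\frac{B_n}{2\pi}\int\Big|\Phi_n(s)-\sum_{t\in E}\Phi_n(t)e^{-B_n^2(s-t)^2/2}\Big|^2ds .$$
Let $M\ge M_0$ and $W_n=E+[-M/B_n,M/B_n]$. The contribution of $W_n$ tends to zero, by (2.6) and bounded convergence. By (2.7) and (2.8), the complement contributes at most $\varepsilon+C|E|^2e^{-M^2/2}$ for large $n$. Letting $M\to\infty$ proves (2.5).

Finally, integrate $|\Phi_n|^2$ over the same windows and use (2.6). For every finite $E\subset T$ this gives
$$\sqrt\pi\sum_{t\in E}\lim_n|\Phi_n(t)|^2\le\sup_{n\ge n_0}B_n\int|\Phi_n|^2,$$
which is the second part of (2.4). ∎

## 3 Entropy Jump

We need only the jump caused by a small Gaussian summand. For $X$ with finite variance and $h(X)>-\infty$, put
$$H_X(r)=h(X+rG)-h(X).$$
The following facts are standard, see [2, 17].

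**Lemma 3.1.** *If $Y$ is independent of $X$ and has finite variance, then $0\le H_{X+Y}(r)\le H_X(r)<\infty$. Also, $H_X(r)\to0$ as $r\to0$.*

**Proof.** The jump $H_X(r)$ is the mutual information between $G$ and $X+rG$, and adding $Y$ cannot increase it. Lower semicontinuity of KL gives $\liminf_{r\to0}D(X+rG)\ge D(X)$. That is, $\limsup_{r\to0}H_X(r)\le0$. ∎

Next we describe where the limiting entropy is measured. Assume $(L_\kappa)$ with $\kappa<\kappa_*$, so that $T$ is countable.

**Definition 3.1.** Let $\mathbb K$ be the group of all homomorphisms $z$ from $T$ to the unit circle, with the topology of pointwise convergence. It is compact and metrizable. Let $\lambda$ be its Haar probability measure, and define $\iota:\mathbb R\to\mathbb K$ by $\iota(x)(t)=e^{itx}$. A *residual law* is a weak limit point of the laws of $\iota(S_n)$.

Residual laws exist by compactness. Write $\hat\nu(t)=\int z(t)\,d\nu(z)$ for $t\in T$. Then $\iota(S_n)\to\nu$ in law along a subsequence exactly when $\hat\mu_n(t)\to\hat\nu(t)$ along it for all $t\in T$. In particular,
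$$|\hat\nu(t)|=\prod_{k=1}^\infty|f_k(t)|\qquad(t\in T).\tag{3.1}$$
The next lemma is a simple case of a classical fact about compact groups [15].

**Lemma 3.2.** *Any two residual laws are translates of each other.*

**Proof.** Let $\nu$ and $\nu'$ be limits along $n_i$ and $n_i'$. Passing to subsequences, assume that $n_i<n_i'$ and that $\iota(S_{n_i'}-S_{n_i})$ has a limit law $\rho$. Then $\nu'=\nu*\rho$. For $t\in T$ the series $A_\infty(t)$ converges, so $|\hat\rho(t)|=1$. Hence $\rho$ is a point mass. ∎

**Theorem 3.1.** *Assume $(L_\kappa)$ with $\kappa<\kappa_*$. Let $\nu$ be a residual law and $r>0$, and let $\nu_r$ be the convolution of $\nu$ with the law of $\iota(rG)$. Then*
$$D(S_n+rG)\to\mathrm{KL}(\nu_r\|\lambda)<\infty .$$

**Proof.** By Lemma 3.2, the right side does not depend on the choice of $\nu$. So it suffices to argue along a subsequence on which $\iota(S_n)\to\nu$. Along it, $\Phi_n(t)\to\hat\nu_r(t)$ for $t\in T$. By (2.4), $\nu_r$ has a density
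$$\Psi(z)=\sum_{t\in T}\hat\nu_r(t)\overline{z(t)}\quad\text{in }L^2(\lambda).$$
In particular, $\mathrm{KL}(\nu_r\|\lambda)$ is finite.

For a finite symmetric $E\subset T$, let $\Psi_E$ be the corresponding partial sum. It is real and continuous. Put $v_n(x)=\phi(x)\Psi_E(\iota(B_nx))$. By (2.5), taking $E$ large makes both $\limsup_n\|q_n-v_n\|_2$ and $\|\Psi-\Psi_E\|_{L^2(\lambda)}$ as small as we wish.

Let $\Theta(u)=u\ln|u|$. Its derivative is square integrable on $[-1,1]$ and is at most $|u|$ in modulus elsewhere. Hence
$$|\Theta(u)-\Theta(v)|\le C|u-v|^{1/2}+|u-v|\,(|u|+|v|).\tag{3.2}$$
So on a finite measure space, $u\mapsto\int\Theta(u)$ is uniformly continuous on bounded subsets of $L^2$.

For every continuous $F$ on $[-L,L]\times\mathbb K$,
$$\int_{-L}^LF(x,\iota(B_nx))\,dx\to\int_{-L}^L\int_{\mathbb K}F(x,z)\,d\lambda(z)\,dx .$$
For $F(x,z)=w(x)z(t)$ this is the Riemann–Lebesgue lemma, and the general case follows from the Stone–Weierstrass theorem. Apply it to $F(x,z)=\Theta(\phi(x)\Psi_E(z))$, and then let $E$ increase to $T$. Using (3.2) on both sides, we obtain
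$$\int_{-L}^L\Theta(q_n)\,dx\to\int_{-L}^L\int_{\mathbb K}\Theta(\phi\Psi)\,d\lambda\,dx .\tag{3.3}$$

It remains to control the tails. We have $|\Theta(u)|\le C(u^{2/3}+u^{3/2})$ for $u\ge0$, and $\int x^2q_n\le2$ for large $n$. By Hölder's inequality and (2.4),
$$\int_{|x|>L}q_n^{2/3}\le2^{2/3}\Big(\int_{|x|>L}x^{-4}dx\Big)^{1/3}\le\frac CL,\qquad\int_{|x|>L}q_n^{3/2}\le\|q_n\|_2\Big(\int_{|x|>L}q_n\Big)^{1/2}\le\frac CL .$$
We may therefore let $L\to\infty$ in (3.3), which gives
$$\int q_n\ln q_n\to\int\phi\ln\phi+\int\Psi\ln\Psi\,d\lambda=-\tfrac12\ln(2\pi e)+\mathrm{KL}(\nu_r\|\lambda).$$
Since the variance of $q_n$ tends to $1$, this is the claim. ∎

## 4 Central Limit Theorem for Independent Sums

**Theorem 4.1.** *Let $X_1,X_2,\dots$ be independent, with means zero and finite variances. Assume:*

1. *Lindeberg condition: $(L_\kappa)$ holds for some $\kappa<\kappa_*$;*
2. *Finite entropy condition: $h(S_N)>-\infty$ for some $N$.*

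*Then, for any residual law $\nu$,*
$$\lim_{n\to\infty}D(S_n)=\mathrm{KL}(\nu\|\lambda)<\infty .\tag{4.1}$$
*The limit is zero if and only if*
$$\prod_{k=1}^\infty|f_k(t)|=0\qquad\text{for all }t\ne0 .\tag{4.2}$$

If condition 2 fails, then $D(S_n)=\infty$ for all $n$. So the theorem contains (1.1).

**Proof.** For $n\ge N$ and $r>0$,
$$D(S_n)=D(S_n+rG)+H_{S_n}(r)-\tfrac12\ln(1+r^2/B_n^2).$$
Lemma 3.1 and Theorem 3.1 give
$$\mathrm{KL}(\nu_r\|\lambda)\le\liminf_nD(S_n)\le\limsup_nD(S_n)\le\mathrm{KL}(\nu_r\|\lambda)+H_{S_N}(r)<\infty .$$
By convexity and translation invariance, $\mathrm{KL}(\nu_r\|\lambda)\le\mathrm{KL}(\nu\|\lambda)$. As $r\to0$ we have $\nu_r\to\nu$ weakly, so lower semicontinuity gives $\mathrm{KL}(\nu_r\|\lambda)\to\mathrm{KL}(\nu\|\lambda)$. Since $H_{S_N}(r)\to0$, (4.1) follows.

The limit vanishes exactly when $\nu=\lambda$, that is, when $\hat\nu=0$ on $T\setminus\{0\}$. By (3.1) this is (4.2), because the product is always zero outside $T$. ∎

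**Remark 4.1.** If $T=(2\pi/a)\mathbb Z$, then $\mathbb K$ is the circle $\mathbb R/a\mathbb Z$, and $\nu$ is a limit law of $S_n$ modulo $a$. For example, let $X_1$ be uniform on an interval of length $e^{-x}$ with $x\ge0$, and let the other summands be $\pm1/2$. Then $D(S_n)\to x$. So every finite limit occurs.

The group $T$ need not be cyclic. For large $k$, let $X_k$ have variance $1$ and take two values whose gap is the largest Fibonacci number $F_j\le\sqrt k/\ln k$. Then $(L_\kappa)$ holds for every $\kappa$. The gap $F_j$ occurs $O(j^2F_j^2)$ times, and each occurrence adds $2(1-\cos tF_j)/F_j^2$ to $A_\infty(t)$. If $\tau$ is the golden ratio, then $\tau F_j$ is within $\tau^{-j}$ of an integer. Hence $T$ contains both $2\pi$ and $2\pi\tau$. This is the arithmetic behind Gamkrelidze's example [8].

We now show that $\kappa_*$ cannot be improved. Let $\|\cdot\|$ denote the total variation norm, so that two probability measures are at distance at most $2$. Put
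$$g(u)=\frac{1-\cos u}{u^2},\qquad\text{so that}\qquad\kappa_*^2=4\int_0^{2\pi}u\,g(u)\,du .$$
The function $g(u)=\frac12\big(\frac{\sin(u/2)}{u/2}\big)^2$ is smooth. On $[0,2\pi]$ it decreases from $1/2$ to $0$.

**Lemma 4.1.** *Let $\kappa>\kappa_*$ and $b_k=\kappa\big(k/\ln\ln\sqrt k\big)^{1/2}$. There is $k_0$ with the following property. Any $N\ge k_0$ independent summands of mean $0$ and variance $1$ can be continued by independent variables $X_k$, $k>N$, of mean $0$ and variance $1$, such that $|\tilde X_k|\le b_k$ and*
$$\|\mu_n-\mathcal N(0,n)\|\to2,\qquad D(S_n)\to\infty .$$

**Proof.** Let $Q\ge2$ be an integer, to be chosen in terms of $\kappa$. Take $k_0$ so that $b_k$ is increasing and at least $Q$ for $k\ge k_0$. If $Q^j\le b_k<Q^{j+1}$, put $d_k=Q^j\lfloor b_k/Q^j\rfloor\ge2$.

For $k>N$, let $X_k$ be centered and take two values at distance $d_k$. Choose their probabilities $p,1-p$ so that $d_k^2p(1-p)=1$. Then
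$$|f_k(t)|^2=1-2t^2g(td_k).$$

*Large Fourier coefficients.* Put $t_j=2\pi Q^{-j}$, and let $m_j$ be the last index $k$ with $b_k<Q^j$. Take $j$ large enough that $m_j>N$. For $k>m_j$, the gap $d_k$ is a multiple of $Q^j$, so $e^{it_jX_k}$ is constant. For $N<k\le m_j$ we have $0\le t_j(b_k-d_k)\le2\pi/Q$. Hence $g(t_jd_k)\le g(t_jb_k)+C/Q$ with an absolute constant $C$.

For fixed $u\in(0,2\pi]$, the number of $k>N$ with $t_jb_k\le u$ is asymptotic to $\kappa^{-2}u^2t_j^{-2}\ln j$ as $j\to\infty$. Also $\hat\mu_N(t_j)\to1$. Therefore, uniformly in $n\ge m_j$,
$$-\ln|\hat\mu_n(t_j)|^2\le(1+o(1))\,\frac{2\ln j}{\kappa^2}\int_0^{2\pi}\Big(g(u)+\frac CQ\Big)2u\,du=(1+o(1))\,\frac{\kappa_*^2+8\pi^2C/Q}{\kappa^2}\,\ln j .$$
Choose $Q$ so that the last fraction is less than $1$. Then there is $\alpha\in(0,1)$ such that
$$|\hat\mu_n(t_j)|^2\ge j^{-\alpha}\qquad\text{for all large }j\text{ and all }n\ge m_j .\tag{4.3}$$

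*A test function.* Fix a large $J$ and let $n\ge m_{2J}$. Put
$$F_n(x)=\frac1J\sum_{j=J+1}^{2J}\frac{|\hat\mu_n(t_j)|}{\hat\mu_n(t_j)}\,e^{it_jx}.$$
By (4.3), $\mathbb EF_n(S_n)\ge(2J)^{-\alpha/2}$.

For $J<l<j\le2J$, the variable $e^{it_lS_n}$ is a function of $S_{m_l}$. Independence and the Cauchy–Schwarz inequality give
$$\big|\operatorname{Cov}(e^{it_jS_n},e^{it_lS_n})\big|\le\big(\operatorname{Var}e^{it_jS_{m_l}}\big)^{1/2}\le t_j\sqrt{m_l}\le CQ^{l-j}\sqrt{\ln J}.$$
Thus $\operatorname{Var}F_n(S_n)\le C\sqrt{\ln J}/J$. On the other hand, $\mathbb E|F_n(\sqrt n\,G)|^2\to1/J$ as $n\to\infty$.

Let $\Omega_n=\{x:|F_n(x)|>\frac12(2J)^{-\alpha/2}\}$. For large $n$, Chebyshev's inequality gives
$$\mathbb P(S_n\notin\Omega_n)+\mathbb P(\sqrt n\,G\in\Omega_n)\le CJ^{\alpha-1}\sqrt{\ln J}.$$
The right side tends to $0$ as $J\to\infty$, so $\|\mu_n-\mathcal N(0,n)\|\to2$. The bound $\mathrm{KL}(P\|P')\ge P(\Omega)\ln\frac1{P'(\Omega)}-\ln2$ then gives $D(S_n)\to\infty$. ∎

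**Theorem 4.2.** *There are independent bounded random variables of mean $0$ and variance $1$ that satisfy $(L_\kappa)$ for every $\kappa\ge\kappa_*$, satisfy (4.2), and have $h(S_n)>-\infty$ for all $n$, but for which*
$$\liminf_nD(S_n)=0,\qquad\limsup_nD(S_n)=\infty,\qquad\limsup_n\|\mu_n-\mathcal N(0,n)\|=2 .$$

**Proof.** We build the sequence in stages $i=1,2,\dots$, each with two parts.

First append variables uniform on $[-\sqrt3,\sqrt3]$. If $N$ summands came before, then $h(S_n)\ge h(S_n-S_N)$. So by Barron's theorem [2],
$$D(S_n)\le D(S_n-S_N)+\tfrac12\ln\frac n{n-N}\to0 .$$
Stop at some $n>N$ for which $D(S_n)\le1/i$ and $n$ exceeds the index $k_0$ of Lemma 4.1 for $\kappa=\kappa_*+1/i$.

Then append the variables of that lemma until $D(S_n)\ge i$ and $\|\mu_n-\mathcal N(0,n)\|\ge2-1/i$.

The three limits hold by construction. The first summand is uniform, so all entropies are finite. Infinitely many summands have the same uniform law, so (4.2) holds.

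Finally, $|\tilde X_k|\le(\kappa_*+o(1))(k/\ln\ln\sqrt k)^{1/2}$. Fix $\varepsilon>0$. For large $n$, the indices $k\le(1-\varepsilon)n$ contribute nothing to the sum in $(L_{\kappa_*})$, and the others contribute at most $2\varepsilon n+2$. Hence $(L_{\kappa_*})$ holds, and so does $(L_\kappa)$ for every larger $\kappa$. ∎

We turn to consequences of Theorem 4.1. The first shows that an arbitrarily sparse subsequence can supply condition (4.2). It contains Barron's theorem.

**Corollary 4.1.** *Assume conditions 1 and 2 of Theorem 4.1. If some subsequence of $(X_k)$ converges in law to a non-lattice distribution, then $D(S_n)\to0$.*

**Proof.** For $t\ne0$, the numbers $|f_k(t)|$ converge along that subsequence to a limit less than $1$. This gives (4.2). ∎

The next corollary removes the block entropy conditions from Theorem 4.1 and Corollary 4.2 of [22], and applies to the whole sequence. Following [13, 22], let $R_X^*$ be the restricted Poincaré constant. It is the best constant in $\operatorname{Var}u(X)\le R_X^*\,\mathbb Eu'(X)^2$ over absolutely continuous $u$ with $\mathbb Eu(X)^2<\infty$ and $\mathbb Eu'(X)=0$.

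**Corollary 4.2.** *Suppose that the $X_k$ have densities, $\sup_kR^*_{X_k}\le R<\infty$, $B_n\to\infty$, and $h(S_N)>-\infty$ for some $N$. Then $D(S_n)\to0$.*

**Proof.** Consider one summand $X$, with variance $\sigma^2$ and characteristic function $f$. For $t\ne0$, write $f(t)=\rho e^{i\vartheta}$ with $\rho\ge0$. The function $u(x)=\rho x-t^{-1}\sin(tx-\vartheta)$ satisfies $\mathbb Eu'(X)=0$. The variances of $\cos(tX-\vartheta)$ and $\sin(tX-\vartheta)$ add up to $1-\rho^2$. Hence $\rho\sigma\le\sqrt{1-\rho^2}\,(\sqrt R+1/|t|)$, that is,
$$|f(t)|^2\le\Big(1+\frac{\sigma^2}{(\sqrt R+1/|t|)^2}\Big)^{-1}.\tag{4.4}$$
Since $\sum\sigma_k^2=\infty$, this gives (4.2).

Next take $u'$ to be the truncation of $2x$ to $[-L,L]$, centered under the law of $X$. Letting $L\to\infty$ and using Fatou's lemma gives $\operatorname{Var}X^2\le4R\sigma^2$. At $t=2\pi/\sigma$ we then have
$$1-|f(t)|\le\tfrac12t^2\,\mathbb E(|X|-\sigma)^2\le2\pi^2\sigma^{-4}\operatorname{Var}X^2\le8\pi^2R/\sigma^2 .$$
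If $\sigma^2\ge4R$, then (4.4) gives $|f(t)|^2\le1/2$ at this $t$. Together these show that $\sigma^2\le CR$, and therefore $\mathbb EX^4\le CR\sigma^2$.

So the fourth Lyapunov ratio is $O(B_n^{-2})$, and $(L_\kappa)$ holds for every $\kappa$. Apply Theorem 4.1. ∎

For lattice variables we obtain an extension of the i.i.d. discrete entropic central limit theorem of Gavalakis and Kontoyiannis [9].

**Corollary 4.3.** *Suppose that each $X_k$ takes values in a translate of $\mathbb Z$, and that $(L_\kappa)$ holds with $\kappa<\kappa_*$. Let $\mathsf H$ denote Shannon entropy. Then $\frac12\ln(2\pi eB_n^2)-\mathsf H(S_n)$ has a finite limit. The limit is zero if and only if $\prod_k|f_k(t)|=0$ for all $t\in(0,\pi]$.*

**Proof.** Insert at the start of the sequence a variable $U$ uniform on $[-1/2,1/2]$. This preserves $(L_\kappa)$, and $h(U+S_n)=\mathsf H(S_n)$. The characteristic function of $U$ vanishes exactly on $2\pi\mathbb Z\setminus\{0\}$, while each $|f_k|$ is even and $2\pi$-periodic. Apply Theorem 4.1. ∎

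The last corollary extends Prokhorov's i.i.d. theorem [18].

**Corollary 4.4.** *Assume $(L_\kappa)$ with $\kappa<\kappa_*$. Then $\|\mu_n-\mathcal N(0,B_n^2)\|\to0$ if and only if (4.2) holds and the mass $s_n$ of the singular part of $\mu_n$ tends to zero. This equivalence fails in general for $\kappa\ge\kappa_*$.*

**Proof.** Both conditions are necessary, since $s_n$ and $|\hat\mu_n(t)-e^{-t^2B_n^2/2}|$ are at most $\|\mu_n-\mathcal N(0,B_n^2)\|$.

Conversely, (4.2) gives $\nu=\lambda$. Let $\gamma_r$ be the law of $rG$. Theorem 3.1 and Pinsker's inequality give $\|\mu_n*\gamma_r-\mathcal N(0,B_n^2)\|\to0$ for every $r>0$. For $n\ge N$,
$$\|\mu_n-\mu_n*\gamma_r\|\le\|\mu_N-\mu_N*\gamma_r\|,$$
and the upper limit of the right side as $r\to0$ is at most $2s_N$. Now let $N\to\infty$.

The last assertion follows from Theorem 4.2. ∎

## 5 Proof of Proposition 2.1

### 5.1 Preparation

**Lemma 5.1.** *If $F$ is a nonnegative characteristic function and $0<w\le L$, then*
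$$\int_{-L}^LF\le\frac{5L}w\int_{-w}^wF .$$

**Proof.** Write $F(t)=\mathbb Ee^{itY}$. The function $\Lambda(t)=(1-|t|/w)_+$ has a nonnegative Fourier transform $\hat\Lambda$. So for every $a\in\mathbb R$,
$$\int\Lambda(t-a)F(t)\,dt=\mathbb E\big[e^{iaY}\hat\Lambda(Y)\big]\le\mathbb E\hat\Lambda(Y)=\int\Lambda F\le\int_{-w}^wF .$$
The translates $\Lambda(t-jw)$ with $|j|\le\lceil L/w\rceil$ add up to $1$ on $[-L,L]$. There are at most $5L/w$ of them. ∎

For $m\le n$ and $\theta>0$, the function $e^{-\theta(A_n-A_m)}$ is the characteristic function of a symmetric compound Poisson law. So Lemma 5.1 applies to it.

Assume $(L_\kappa)$. The sequence $b_n$ is eventually nondecreasing and tends to infinity, and $b_{n+1}/b_n\to1$ by Lemma 2.1. For large $x$, let $m(x)$ be the last index with $b_m\le x$. Then $b_{m(x)}\sim x$, and therefore
$$B_{m(x)}^2\sim\kappa^{-2}x^2\ln\ln x\qquad(x\to\infty).\tag{5.1}$$

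**Lemma 5.2.** *Let $\alpha<\kappa_*^2/\kappa^2$. There are $t_0,c>0$ and $n_0$ such that, for $0<t\le t_0$:*

1. *$A_n(t)\ge\alpha\ln\ln(1/t)$ whenever $n\ge m(2\pi/t)$;*
2. *$A_n(t)\ge c\,t^2B_n^2$ whenever $n_0\le n\le m(4\pi/t)$.*

**Proof.** Put $V_n(x)=\sum_{k\le n}\mathbb E[\tilde X_k^2;|\tilde X_k|\le x]$. It is nondecreasing in both $n$ and $x$, and $(L_\kappa)$ says that $V_n(b_n)\sim2B_n^2$.

Since $g$ decreases to $0$ on $[0,2\pi]$, every real $y$ satisfies
$$1-\cos ty\ge t^2y^2\int_0^{2\pi}\mathbf 1\{|y|\le u/t\}\,(-g'(u))\,du .$$
Taking expectations and summing gives
$$A_n(t)\ge t^2\int_0^{2\pi}V_n(u/t)\,(-g'(u))\,du .\tag{5.2}$$

Take $n=m(2\pi/t)$ and fix $u\in(0,2\pi)$. With $k=m(u/t)\le n$, (5.1) gives, as $t\to0$,
$$t^2V_n(u/t)\ge t^2V_k(b_k)\sim2\kappa^{-2}u^2\ln\ln(1/t).$$
By Fatou's lemma and an integration by parts,
$$\liminf_{t\to0}\frac{A_{m(2\pi/t)}(t)}{\ln\ln(1/t)}\ge\frac2{\kappa^2}\int_0^{2\pi}u^2(-g'(u))\,du=\frac4{\kappa^2}\int_0^{2\pi}u\,g(u)\,du=\frac{\kappa_*^2}{\kappa^2}.$$
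Since $A_n$ is nondecreasing in $n$, this proves part 1.

For part 2, put $k=\min\{n,m(1/t)\}$. If $n_0$ is large and $t_0$ is small, then $b_k\le1/t$ and $V_k(b_k)\ge B_k^2$. Hence
$$A_n(t)\ge g(1)\,t^2V_k(b_k)\ge g(1)\,t^2B_k^2 .$$
By (5.1), $B_{m(4\pi/t)}/B_{m(1/t)}\to4\pi$ as $t\to0$. So $B_k\ge cB_n$. ∎

### 5.2 Proof of (2.2) and (2.3)

Since $\kappa<\kappa_*$, we can choose $\alpha<\kappa_*^2/\kappa^2$ and $\theta\in(0,1)$ with $\theta\alpha>1$. Fix $n\ge n_0$, and put
$$I_j=\int_{|t|\le2^{-j}}e^{-\theta A_n(t)}\,dt,\qquad k_j=m(4\pi2^j),\qquad w_j=1/B_{k_j}.$$
By (5.1) there is $j_0\ge2$, independent of $n$, such that $2^{-j_0}\le t_0$ and
$$2\le2^{-j}/w_j\le C\sqrt{\ln j}\qquad(j\ge j_0).$$
Let $J$ be the first $j\ge j_0$ with $k_j>n$.

Suppose $j_0\le j<J$, so that $k_j\le n$. For $2^{-j-1}\le|t|\le2^{-j}$, part 1 of Lemma 5.2 gives $A_{k_j}(t)\ge\alpha\ln(j\ln2)$. We use the first $k_j$ summands for this bound, and apply Lemma 5.1 to the remaining ones:
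$$I_j-I_{j+1}\le Cj^{-\theta\alpha}\int_{|t|\le2^{-j}}e^{-\theta(A_n-A_{k_j})}\le Cj^{-\theta\alpha}\sqrt{\ln j}\int_{|t|\le w_j}e^{-\theta(A_n-A_{k_j})}.$$
For $|t|\le w_j$ we have $A_{k_j}(t)\le1$ by (2.1). Since $w_j\le2^{-j-1}$, the last integral is at most $eI_{j+1}$. Thus
$$I_j\le\big(1+Cj^{-\theta\alpha}\sqrt{\ln j}\big)\,I_{j+1}\qquad(j_0\le j<J).\tag{5.3}$$

For $0<|t|\le2^{-J}$ we have $n<k_J\le m(4\pi/|t|)$. So part 2 of Lemma 5.2 gives $I_J\le C/B_n$. Because $\theta\alpha>1$, the factors in (5.3) have a convergent infinite product. Hence $I_{j_0}\le C/B_n$, with $C$ independent of $n$. One more application of Lemma 5.1, with $w=2^{-j_0}$, proves (2.2).

For (2.3), choose $\delta\le t_0$ with $\alpha\ln\ln(1/\delta)>K$. Suppose $0<|t|\le\delta$ and $A_n(t)\le K$. Part 1 of Lemma 5.2 rules out $n\ge m(2\pi/|t|)$. So part 2 applies and gives $t^2B_n^2\le K/c$. ∎
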